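# The Exact Worst-Case Rate of Gibbs Sampling for Products of Student-t Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the two-block Gibbs sampler for products of Student-t experts, a class of energy-based models that are heavy-tailed and not log-concave. We determine its worst-case convergence rate exactly. For every number of degrees of freedom $\nu>0$, and for any dimension, number of experts and choice of filters, the $L^2$ rate is at most the rate for a single expert. This rate equals $\Gamma(\frac{\nu+2}{4})^2/\big(\sqrt\pi\,\Gamma(\frac{\nu+1}{2})\big)$ for $\nu\le4$ and $1/(\nu-1)$ for $\nu\ge4$. The same method bounds the rate by $8/9$ for Laplace experts. We also prove that the sampler for $m$ Student-t experts, started at the origin, is within total variation distance $\varepsilon$ of its target after $\mathcal O(\log^2(m/\varepsilon))$ sweeps, uniformly in the filters. In the worst case, $\Omega(\log m)$ sweeps are necessary.

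## I. Introduction

This paper concerns the number of Gibbs sweeps needed to sample from a product of experts [1], that is, from a density proportional to a product of functions of linear filter responses.

Our main model is the product of Student-t experts of Welling, Hinton and Osindero [2], whose convolutional version is the field of experts [3]. With more filters than dimensions, its normalization constant has no closed form in general, and likelihood-based learning relies on samples. The sampler proposed in [2] alternates between independent gamma variables and one Gaussian vector. It was extended to other Gaussian scale mixtures in [4], [5], [6]. Kuric et al. [6] demonstrate its efficiency in extensive imaging experiments, but the convergence guarantee they invoke is qualitative. We ask how slow the sampler can become when the filters are numerous, ill-conditioned or chosen by an adversary.

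For related samplers, geometric ergodicity is known for heavy-tailed regression [7] and for latent models with generalized inverse Gaussian mixing [8]. Lee and Zhang [9] give mixing bounds for the Bayesian lasso that are polynomial in the dimension. Exact rates are known for several univariate conjugate families [10]. We know of no published bound for products of Student-t experts that is uniform in the filters and the dimension.

We prove such a bound with the best possible constant: no choice of filters gives a slower rate than a single expert (Proposition 4). A spectral gap alone does not give fast mixing from a cold start, so we also prove a polylogarithmic mixing time from the origin (Proposition 5). Throughout, the experts are centered and integrable.

Several of our tools are known. Log-concavity of Gaussian mixtures in logarithmic scale variables was used by Brydges and Spencer [11] and, in convex geometry, in [12], [13]. Applying Bochner's formula one coordinate at a time goes back to Helffer [14]; see also [15]. Our cold-start analysis uses transport arguments from [16], [17], [18]. The new steps are a reduction of the Gibbs rate to one inequality per expert, and a correction term that makes this inequality sharp for heavy tails.

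Vectors and matrices are written in bold, and $\circ$ is the entrywise product. We write $\mathrm{Gamma}(\alpha)$ for the gamma law with shape $\alpha$ and unit scale.

Sections II and III describe the model and its latent form. Section IV defines the sampler and treats complete models. The worst-case rate is derived in Section V and the mixing time in Section VI. Open questions are listed in Section VII.

## II. The Model

On $\mathbb R^n$, consider the density
$$
p(\mathbf x)\propto \exp\Big(-\frac12\mathbf x^\top\mathbf Q_0\mathbf x\Big)\prod_{i=1}^m\phi_i(\mathbf w_i^\top\mathbf x). \tag{1}
$$
The filters $\mathbf w_i\neq\mathbf 0$ are the rows of $\mathbf W\in\mathbb R^{m\times n}$. The matrix $\mathbf Q_0\succeq0$ may be zero, and we assume that $\mathbf Q_0+\mathbf W^\top\mathbf W\succ0$. The model is *complete* if $\mathbf Q_0=\mathbf 0$ and $m=n$.

Each expert is a Gaussian scale mixture
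$$
\phi_i(y)=\int_{\mathbb R}\exp\big(-V_i(t)-e^ty^2/2\big)\,dt \tag{2}
$$
with $V_i$ smooth and convex. We assume that $e^{-V_i(t)}$ and $e^{-V_i(t)-t/2}$ are integrable. Equivalently, $\phi_i$ is bounded and integrable, which makes (1) normalizable.

**Example 1 (Student-t experts).** Let $\nu>0$, $\alpha=(\nu+1)/2$ and $V(t)=e^t-\alpha t$. Then $\phi(y)\propto(1+y^2/2)^{-\alpha}$. This is the Student-t density with $\nu$ degrees of freedom, up to a scale that can be absorbed into the filter.

**Example 2 (Laplace experts).** For $V(t)=(t+e^{-t})/2$ we obtain $\phi(y)\propto e^{-|y|}$. If the filters are differences along the edges of a graph, (1) is a total variation prior.

## III. The Latent Model

Put $u_i=e^{t_i}$ and $a_i=(\mathbf w_i^\top\mathbf x)^2/2$. By (2), the density (1) is a marginal of
$$
p(\mathbf x,\mathbf t)\propto\exp\Big(-\frac12\mathbf x^\top\mathbf Q_0\mathbf x-\sum_i\big(V_i(t_i)+u_ia_i\big)\Big). \tag{3}
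$$
Unless stated otherwise, expectations refer to a pair $(\mathbf X,\mathbf T)$ with this law.

Given $\mathbf T=\mathbf t$, the vector $\mathbf X$ is centered Gaussian with precision matrix $\mathbf Q(\mathbf t)=\mathbf Q_0+\mathbf W^\top\mathbf U\mathbf W$, where $\mathbf U=\operatorname{diag}(u_i)$. Hence $\mathbf T$ has density $\pi\propto e^{-\Phi}$ with
$$
\Phi(\mathbf t)=\sum_iV_i(t_i)+\frac12\log\det\mathbf Q(\mathbf t).
$$
The normalized responses $\mathbf Z=\mathbf U^{1/2}\mathbf W\mathbf X$ have conditional covariance
$$
\mathbf P=\mathbf U^{1/2}\mathbf W\mathbf Q(\mathbf t)^{-1}\mathbf W^\top\mathbf U^{1/2}.
$$
We write $P_i=P_{ii}>0$ and $\partial_i=\partial/\partial t_i$. Given $\mathbf T$, the variable
$$
b_i=\frac{Z_i^2}{2P_i}=\frac{u_ia_i}{P_i}
$$
has law $\mathrm{Gamma}(1/2)$. The inner product and norm of $L^2(\mathrm{Gamma}(1/2))$ are denoted by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

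Since $\mathbf W^\top\mathbf U\mathbf W\preceq\mathbf Q(\mathbf t)$, we have $0\preceq\mathbf P\preceq\mathbf I$. Thus $\mathbf I-\mathbf P$ is also a covariance matrix. For graph models it is the normalized covariance of the Fourier-dual variables [19, Proposition 3].

**Proposition 1.** With $\ell_i=\partial_i\log\pi$, we have
$$
\ell_i=-V_i'-\frac{P_i}{2},\qquad \partial_iP_i=P_i(1-P_i),\qquad \nabla^2\Phi\succeq\operatorname{diag}(V_i''). \tag{4}
$$
Moreover, if $h_1,\dots,h_m\in L^2(\mathrm{Gamma}(1/2))$ have mean zero, then
$$
\mathbb E\Big[\Big(\sum_iP_ih_i(b_i)\Big)^2\,\Big|\,\mathbf T=\mathbf t\Big]\le\sum_iP_i\|h_i\|^2. \tag{5}
$$

**Proof.** Differentiation gives $\partial_i\log\det\mathbf Q=P_i$ and $\partial_jP_i=\delta_{ij}P_i-P_{ij}^2$. The Hessian of $\log\det\mathbf Q$ is therefore $\mathbf P\circ(\mathbf I-\mathbf P)$, which is positive semidefinite by the Schur product theorem. This proves (4).

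The variable $h_i(b_i)$ is an even, centered function of the standard Gaussian $Z_i/\sqrt{P_i}$. Its Hermite expansion thus starts at degree two, and Mehler's formula gives
$$
\big|\mathbb E[h_i(b_i)h_j(b_j)\mid\mathbf t]\big|\le \frac{P_{ij}^2}{P_iP_j}\|h_i\|\|h_j\|.
$$
Now (5) follows from $2\|h_i\|\|h_j\|\le\|h_i\|^2+\|h_j\|^2$ and $\sum_jP_{ij}^2\le P_i$. ∎

## IV. Gibbs Sampling

Sweep $k\ge1$ of the sampler consists of two steps:

- draw $\mathbf T^{(k)}$ from $p(\mathbf t\mid\mathbf X^{(k-1)})$, which is a product law;
- draw $\mathbf X^{(k)}$ from $\mathcal N\big(\mathbf 0,\mathbf Q(\mathbf T^{(k)})^{-1}\big)$.

For Student-t experts, the first step sets
$$
u_i=\frac{\zeta_i}{1+a_i},\qquad \zeta_i\sim\mathrm{Gamma}(\alpha_i)\ \text{independently}. \tag{6}
$$

The convergence rate $r$ is the norm of the transition operator $K$ of $(\mathbf X^{(k)})$ on the centered functions in $L^2(p)$. The spectral gap is $1-r$, and each sweep contracts the $\chi^2$-divergence from $p$ by the factor $r^2$. Since $K$ is the composition of $f\mapsto\mathbb E[f(\mathbf X)\mid\mathbf T]$ with its adjoint, we have [20]
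$$
r=\sup_f\frac{\operatorname{Var}\,\mathbb E[f(\mathbf X)\mid\mathbf T]}{\operatorname{Var}f(\mathbf X)}. \tag{7}
$$
By density, it suffices to consider bounded $f$.

Let $M(s)=\Gamma(\frac12+s)/\sqrt\pi$ be the $s$-th moment of $\mathrm{Gamma}(1/2)$, and define
$$
r_*(\nu)=\begin{cases}\dfrac{M(\nu/4)^2}{M(\nu/2)}=\dfrac{\Gamma(\frac{\nu+2}4)^2}{\sqrt\pi\,\Gamma(\frac{\nu+1}2)}, & 0<\nu\le4,\\[3mm] \dfrac1{\nu-1}, & \nu\ge4.\end{cases} \tag{8}
$$
Both expressions equal $1/3$ at $\nu=4$. The first is less than one by the Cauchy–Schwarz inequality.

**Proposition 2.** In a complete model of Student-t experts with degrees of freedom $\nu_1,\dots,\nu_m$, we have $r\ge\max_ir_*(\nu_i)$.

**Proof.** Fix $i$ and drop the index. Here $\mathbf P=\mathbf I$, so $a=b/u$, where $u\sim\mathrm{Gamma}(\nu/2)$ is independent of $b$.

If $\nu>4$, then $a\in L^2(p)$. By (6), $Ka=(1+a)\,\mathbb Eb\,\mathbb E\zeta^{-1}=(1+a)/(\nu-1)$. Hence $a-\mathbb Ea$ is an eigenfunction with eigenvalue $1/(\nu-1)$.

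If $\nu\le4$, take $f=a^s$ with $0<s<\nu/4$. The ratio in (7) is
$$
\frac{M(s)^2\big(\mathbb Eu^{-2s}-(\mathbb Eu^{-s})^2\big)}{M(2s)\,\mathbb Eu^{-2s}-M(s)^2(\mathbb Eu^{-s})^2}.
$$
As $s\uparrow\nu/4$, the moment $\mathbb Eu^{-2s}$ diverges while $\mathbb Eu^{-s}$ stays bounded. The ratio therefore tends to $r_*(\nu)$. ∎

## V. Gibbs Sampling with Arbitrary Filters

### A. Reduction to One Inequality per Expert

Let $e_0(b)=\frac12-b$, so that $\|e_0\|^2=\frac12$. Integration by parts under $\mathrm{Gamma}(1/2)$ gives Stein's identity
$$
\mathbb E\big[b\psi'(b)+e_0(b)\psi(b)\big]=0, \tag{9}
$$
valid for $\psi\in C^1(0,\infty)$ whenever $|\psi|$ and $|b\psi'|$ are bounded by a polynomial. We call $\chi$ *admissible* if it has these properties and mean zero.

For an expert $i$, an admissible $\chi$ and $F\in C_c^1(\mathbb R^m)$, define
$$
D_iF=\partial_iF+\ell_iF,\qquad \mathcal E_i(F)=\mathbb E\big[(\partial_iF)^2+V_i''F^2\big]
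$$
and
$$
h_i^F=Fe_0+\big(D_iF+(1-P_i)F\big)\chi+P_iF\,(b\chi'+e_0\chi). \tag{10}
$$
For fixed $\mathbf t$, this is a function of $b$, and it has mean zero by (9).

**Proposition 3.** Suppose that for each $i$ there is an admissible $\chi$ such that
$$
\mathbb E\big[P_i\|h_i^F\|^2\big]\le\kappa\,\mathcal E_i(F)\qquad\text{for all }F\in C_c^1(\mathbb R^m). \tag{11}
$$
Then $r\le\kappa/(1+\kappa)$.

**Proof.** Fix $\mathbf x$ with $a_i>0$, which holds almost surely. By (3) and (4),
$$
\partial_ib_i=P_ib_i,\qquad \partial_i\log p(\mathbf x,\mathbf t)=\ell_i+P_ie_0(b_i).
$$
For $\Psi=F\,(1+P_i\chi(b_i))$, the product rule then gives
$$
\frac{\partial_i\big(\Psi\,p(\mathbf x,\mathbf t)\big)}{p(\mathbf x,\mathbf t)}=D_iF+P_ih_i^F(b_i).
$$
The numerator integrates to zero over $t_i$. Hence, for bounded $f$,
$$
\mathbb E[f(\mathbf X)D_iF]=-\mathbb E\big[f(\mathbf X)P_ih_i^F(b_i)\big]. \tag{12}
$$

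Let $\varphi\in C_c^2(\mathbb R^m)$, $F_i=\partial_i\varphi$ and $\mathcal L\varphi=\sum_iD_iF_i=\Delta\varphi-\nabla\Phi\cdot\nabla\varphi$. Bochner's formula and (4) give
$$
\mathbb E(\mathcal L\varphi)^2=\mathbb E\big[\|\nabla^2\varphi\|_{\mathrm F}^2+\nabla\varphi^\top\nabla^2\Phi\,\nabla\varphi\big]\ge\sum_i\mathcal E_i(F_i). \tag{13}
$$

Put $g=\mathbb E[f\mid\mathbf T]$ and sum (12) over $i$ with $F=F_i$. Each $h_i^{F_i}$ is centered given $\mathbf T$, so
$$
\mathbb E[g\,\mathcal L\varphi]=-\mathbb E\Big[(f-g)\sum_iP_ih_i^{F_i}(b_i)\Big].
$$
The Cauchy–Schwarz inequality, followed by (5), (11) and (13), yields
$$
\big(\mathbb E[g\,\mathcal L\varphi]\big)^2\le\kappa\,\mathbb E(f-g)^2\;\mathbb E(\mathcal L\varphi)^2 .
$$
For smooth convex $\Phi$, the functions $\mathcal L\varphi$ with $\varphi\in C_c^2$ are dense among the centered functions in $L^2(\pi)$; see [21, Lemma 3] and [13, Section 2.3]. Therefore
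$$
\operatorname{Var}g\le\kappa\,\mathbb E(f-g)^2=\kappa(\operatorname{Var}f-\operatorname{Var}g),
$$
and the claim follows from (7). ∎

The simplest choice is $\chi=0$. It amounts to combining the Cramér–Rao inequality with a Poincaré inequality for $\pi$. The left side of (11) is then at most $\frac12\mathbb EF^2$. For any $\beta\in\mathbb R$, expanding $\mathbb E(\partial_iF+\beta F)^2\ge0$ and integrating by parts gives
$$
\mathcal E_i(F)\ge\mathbb E\big[(V_i''+\beta\ell_i-\beta^2)F^2\big]. \tag{14}
$$

**Example 3.** For a Laplace expert and $\beta=-1/4$, the coefficient in (14) is $\frac38e^{-t_i}+\frac18P_i+\frac1{16}$. Thus (11) holds with $\kappa=8$. Every product of Laplace experts has $r\le8/9$.

### B. The Worst-Case Convergence Rate

**Proposition 4.** For Student-t experts with degrees of freedom $\nu_1,\dots,\nu_m>0$, and for all $\mathbf W$ and $\mathbf Q_0$ as in Section II,
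$$
r\le\max_ir_*(\nu_i).
$$
Equality holds for complete models.

**Proof.** By Propositions 2 and 3, it suffices to prove (11) for each expert with $\kappa=r_*(\nu_i)/(1-r_*(\nu_i))$. We fix $i$ and drop the index. We write $\bar P=1-P$, and a prime on a function of $\mathbf t$ means $\partial_i$. By (4),
$$
V''=u,\qquad \ell=\frac\nu2+\frac{\bar P}2-u,\qquad P'=P\bar P. \tag{15}
$$

If $\nu\ge4$, take $\chi=0$ and $\beta=1$. Then (14) gives $\mathcal E(F)\ge(\nu/2-1)\mathbb EF^2$. Hence (11) holds with $\kappa=1/(\nu-2)$, as required.

From now on let $\nu<4$ and $\theta=\nu/4$. Then
$$
\alpha=2\theta+\frac12,\qquad\kappa=\frac{M(\theta)^2}{M(2\theta)-M(\theta)^2}.
$$

*Step 1: the choice of $\chi$.* Define
$$
e_1(b)=\kappa\theta\Big(1-\frac{b^\theta}{M(\theta)}\Big).
$$
Since $\operatorname{Cov}(b,b^\theta)=\theta M(\theta)$, we have $\langle e_0,e_1\rangle=\|e_1\|^2=\kappa\theta^2$. Thus $e_0-e_1$ is orthogonal to $e_1$. In Appendix A we construct an admissible $\chi$ such that
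$$
b\chi'+e_0\chi=e_1-e_0-\theta\chi, \tag{16}
$$
and such that both $\chi$ and $e_1-\alpha\chi$ are nonincreasing.

Put
$$
c_0=\langle e_0,\chi\rangle,\quad c_1=\langle e_1,\chi\rangle,\quad c_2=\|\chi\|^2,\quad \delta=\|e_0-e_1\|^2.
$$
The four functions $e_0$, $e_1$, $\chi$ and $e_1-\alpha\chi$ are centered and nonincreasing, so their pairwise inner products are nonnegative. Together with $\alpha>2\theta$, this gives
$$
0\le c_0,c_1\le\frac{\kappa\theta^2}{\alpha},\qquad c_2\le\frac{c_1}\alpha\le\frac{\kappa\theta^2}{\alpha^2}\le\frac\kappa4. \tag{17}
$$
Applying (9) to $\psi=e_0\chi$ shows that $\langle e_0,b\chi'+e_0\chi\rangle=\langle b,\chi\rangle=-c_0$. Taking the inner product of (16) with $e_0$ therefore gives
$$
\delta=(1-\theta)c_0. \tag{18}
$$

*Step 2: both sides of (11).* Let
$$
G=F'+\theta PF,\qquad j=\ell+\bar P-2\theta P=(\alpha+1)\bar P-u.
$$
For any smooth $\omega(\mathbf t)$, integration by parts under $\pi$ gives
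$$
2\,\mathbb E[P\omega FG]=-\mathbb E\big[P(\omega'+j\omega)F^2\big]. \tag{19}
$$
We substitute $F'=G-\theta PF$ in $\mathcal E(F)$ and use (19) with $\omega=1$. The coefficient of $F^2$ becomes $u+\theta Pj+\theta^2P^2$, so
$$
\mathcal E(F)=\mathbb EG^2+\mathbb E\Big[\Big(\theta^2P+(1-\theta P)u+\theta\big(\theta+\tfrac32\big)P\bar P\Big)F^2\Big]. \tag{20}
$$

By (10) and (16),
$$
h^F=F\,(Pe_1+\bar Pe_0)+(G+jF)\chi.
$$
With $\omega=Pc_1+\bar Pc_0$, it follows that
$$
\|h^F\|^2=(\kappa\theta^2+\delta\bar P^2)F^2+2\omega F(G+jF)+c_2(G+jF)^2.
$$
Two more applications of (19), with weights $\omega$ and $j$, give
$$
\begin{aligned}
2\,\mathbb E[P\omega F(G+jF)]&=\mathbb E[P(j\omega-\omega')F^2],\\
\mathbb E[P(G+jF)^2]&=\mathbb E[PG^2]-\mathbb E[Pj'F^2].
\end{aligned}
$$
Here $\omega'=(c_1-c_0)P\bar P$ and $-j'=(\alpha+1)P\bar P+u$. Therefore
$$
\mathbb E\big[P\|h^F\|^2\big]=c_2\,\mathbb E[PG^2]+\mathbb E\Big[\Big(\kappa\theta^2P+P(c_2-\omega)u+A(P)\,P\bar P\Big)F^2\Big], \tag{21}
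$$
where
$$
A(P)=\delta\bar P+(\alpha+1)\omega+(c_0-c_1)P+(\alpha+1)c_2P.
$$

*Step 3: comparison.* We compare (21) with $\kappa$ times (20), term by term. The terms $\kappa\theta^2P$ agree. For $G^2$, we have $c_2P\le\kappa$ by (17).

For the terms in $u$, we need $P(c_2-\omega)\le\kappa(1-\theta P)$. If $\theta\le\frac14$, this follows from $\omega\ge0$ and $c_2\le\kappa/4$. If $\theta>\frac14$, then $\alpha>1$, so $c_2\le c_1\le\kappa$. In this case
$$
c_2-\omega\le\bar Pc_1\le\kappa(1-\theta P).
$$

It remains to show that $A(P)\le\kappa\theta(\theta+\frac32)$. Since $A$ is affine, it suffices to check $P=0$ and $P=1$. We use (17), (18), $\alpha\ge2\theta$ and $\alpha^2\ge4\theta$:
$$
\begin{aligned}
A(0)&=\big(\theta+\tfrac52\big)c_0\le\frac{\kappa\theta}2\big(\theta+\tfrac52\big),\\
A(1)&=\alpha c_1+c_0+(\alpha+1)c_2\le\kappa\theta\Big(\theta+\frac{2\theta}\alpha+\frac\theta{\alpha^2}\Big)\le\kappa\theta\big(\theta+\tfrac54\big).
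\end{aligned}
$$
Both bounds are at most $\kappa\theta(\theta+\frac32)$, which proves (11). ∎

By the spectral theorem, the asymptotic variance of the ergodic average of any $f\in L^2(p)$ is at most $(1+r)/(1-r)$ times its variance under independent sampling. Table I lists the worst-case factors. Proposition 4 also supplies, uniformly in the filters, the kind of spectral gap that is assumed in the analysis of contrastive divergence [22].

**Table I.** Worst-case rate and variance inflation over all filters.

| $\nu$ | 1 | 2 | 3 | 4 | 10 |
|---|---|---|---|---|---|
| $r_*(\nu)$ | 0.847 | $2/\pi$ | 0.464 | $1/3$ | $1/9$ |
| $(1+r_*)/(1-r_*)$ | 12.1 | 4.50 | 2.73 | 2 | 1.25 |

## VI. Mixing from a Cold Start

In this section all experts are Student-t with the same $\nu$. The letters $c$ and $C$ denote positive constants that depend only on $\nu$ and may change from line to line.

After one sweep from the origin, the $\chi^2$-divergence can be exponential in $m$. Proposition 4 then gives only a mixing bound that is linear in $m$. We obtain a polylogarithmic bound by tracking relative entropy.

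**Proposition 5.** Let $\mathbf X^{(0)}=\mathbf 0$, and let $p_k$ be the law of $\mathbf X^{(k)}$. For all $\mathbf W$ and $\mathbf Q_0$ as in Section II and all $k\ge1$,
$$
\mathrm{KL}(p_k\,\|\,p)\le Cm\,e^{-c\sqrt k}.
$$
In particular, for $0<\varepsilon\le\frac12$, we have $\mathrm{TV}(p_k,p)\le\varepsilon$ once $k\ge C\log^2(m/\varepsilon)$.

**Proof.** Let $\mu_k$ be the density of $\mathbf T^{(k)}$ and $H_k=\mathrm{KL}(\mu_k\|\pi)$. By data processing,
$$
H_{k+1}\le\mathrm{KL}(p_k\|p)\le H_k.
$$
We will use the function $N(x)=|x|-\log(1+|x|)$, which satisfies
$$
\frac{x^2}{2(1+|x|)}\le N(x)\le e^x-1-x,\qquad N(x)\le x-\log(1+x)\ \text{ for }x>-1. \tag{22}
$$

*Step 1: the initial entropy.* By the Cauchy–Binet formula, $S=\det\mathbf Q(\mathbf t)/\det\mathbf Q(\mathbf 0)$ is a convex combination of monomials $\prod_{i\in B}u_i$ with $B\subseteq\{1,\dots,m\}$. Under $\mu_1$, the $u_i$ are independent $\mathrm{Gamma}(\alpha)$ variables, and $\pi\propto\mu_1S^{-1/2}$. Since $\alpha>\frac12$, Jensen's inequality gives
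$$
H_1=\tfrac12\mathbb E_{\mu_1}\log S+\log\mathbb E_{\mu_1}S^{-1/2}\le Cm.
$$

*Step 2: moments.* Let $\theta=\min\{\nu/4,1\}$, and note that $M(\theta)\,\mathbb E\zeta^{-\theta}=r_*(\nu)<1$. We have $a_i\le b_i/u_i$ and $(1+a_i)^\theta\le1+a_i^\theta$. Thus (6) gives
$$
\mathbb E_{\mu_{k+1}}u_i^{-\theta}\le\mathbb E\zeta^{-\theta}+r_*(\nu)\,\mathbb E_{\mu_k}u_i^{-\theta},
$$
and these moments are bounded uniformly in $k$.

By (15), the conditional law of $u_i$ given the other coordinates under $\pi$ has a nondecreasing density relative to $\mathrm{Gamma}(\nu/2)$. As $\theta<\nu/2$, this gives $\mathbb E_\pi u_i^{-\theta}\le C$. Finally, $u_i\le\zeta_i$ in (6), for the chain from the origin as well as for the stationary chain. Hence
$$
\mathbb E_{\mu_k}e^{\theta|t_i|}\le C,\qquad\mathbb E_\pi e^{\theta|t_i|}\le C,\qquad \mathbb E_\pi u_i^2\le C. \tag{23}
$$

*Step 3: the entropy lost in one sweep.* In this step, expectations refer to $(\mathbf X^{(k)},\mathbf T^{(k+1)})$, and $\mu=\mu_{k+1}$. By (6),
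$$
\mu(\mathbf t)\propto\prod_ie^{\alpha t_i-u_i}\int\prod_i(1+a_i)^\alpha e^{-u_ia_i}\,p_k(d\mathbf x),
$$
which is smooth and positive. Put $q_i(\mathbf t)=\mathbb E[u_ia_i\mid\mathbf t]$. Differentiation gives
$$
\partial_i\log\mu=\alpha-u_i-q_i,\qquad \partial_iq_i=q_i-u_i^2\operatorname{Var}(a_i\mid\mathbf t)\le q_i. \tag{24}
$$
In particular, $v_i:=\partial_i\log(\mu/\pi)=P_i/2-q_i$.

By the chain rule for relative entropy,
$$
H_k-H_{k+1}\ge\mathbb E\,\mathrm{KL}\big(\operatorname{law}(\mathbf X^{(k)}\mid\mathbf t)\,\big\|\,p(\cdot\mid\mathbf t)\big).
$$
Given $\mathbf t$, add an independent $\mathcal N(\mathbf 0,\mathbf I-\mathbf P)$ vector to $\mathbf Z$. Under $p(\cdot\mid\mathbf t)$, the sum is a standard Gaussian vector. Under the conditional law of $\mathbf X^{(k)}$, its $i$-th coordinate has second moment $2q_i+1-P_i=1-2v_i$.

A random vector whose coordinates have second moments $\sigma_i^2$ has relative entropy at least $\frac12\sum_i(\sigma_i^2-1-\log\sigma_i^2)$ with respect to the standard Gaussian. Data processing and (22) therefore give
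$$
H_k-H_{k+1}\ge\sum_i\mathbb E\frac{v_i^2}{1+2|v_i|}. \tag{25}
$$

We next remove the denominator. Drop the index $i$, and let $\tau=\alpha+1$ and $\psi=\min\{(q-\tau)_+,R\}$ for $R>0$. By (24),
$$
\partial_i(\psi\mu)\le\big(q\mathbf 1_{q>\tau}-\psi\cdot(q-\tau)\big)\mu .
$$
Note that $\mathbb Eq\le\mathbb E\zeta=\alpha$. On almost every line in direction $i$, the function $\psi\mu$ is integrable, so it vanishes along sequences tending to $\pm\infty$. Integrating and letting $R\to\infty$ gives
$$
\mathbb E(q-\tau)_+^2\le\mathbb E[q\mathbf 1_{q>\tau}].
$$
On $\{q>\tau\}$, we have $\max\{1,2q/3\}\le|v|\le q$. On this event, therefore,
$$
v^2\le2(q-\tau)^2+2\tau q,\qquad q\le\frac92\cdot\frac{v^2}{1+2|v|}.
$$
On $\{q\le\tau\}$, we have $|v|\le\tau$. Combining the two cases with (25), the relative Fisher information satisfies
$$
I_{k+1}:=\sum_i\mathbb Ev_i^2\le9(\alpha+2)(H_k-H_{k+1}). \tag{26}
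$$

*Step 4: the recursion.* We may assume that $H_{k+1}>0$. Choose $C_0$, depending only on $\nu$, with $H_1\le C_0m/e$. Put $\Lambda_k=\log(C_0m/H_k)\ge1$.

Appendix B gives a coupling of $\pi$ and $\mu_{k+1}$ whose displacement $\mathbf d$ satisfies
$$
\sum_i\mathbb EN(d_i)\le CH_{k+1}. \tag{27}
$$
By (23) and the Cauchy–Schwarz inequality, $\mathbb Ee^{\theta|d_i|/2}\le C$. Splitting at $|d_i|=L$ and using (22), we bound the quadratic Wasserstein distance by
$$
\mathcal W_2^2(\mu_{k+1},\pi)\le C(1+L)H_{k+1}+Cm\,e^{-\theta L/4}.
$$
For $L=4\Lambda_{k+1}/\theta$, the right side is at most $C\Lambda_{k+1}H_{k+1}$.

For a smooth log-concave target and laws with finite second moments, the HWI inequality [18, Theorem 3] states that $H\le\mathcal W_2\sqrt I$. Hence $I_{k+1}\ge cH_{k+1}/\Lambda_{k+1}$, and (26) gives
$$
H_k\ge H_{k+1}\big(1+c/\Lambda_{k+1}\big).
$$
Taking logarithms, we obtain $\Lambda_{k+1}-\Lambda_k\ge c/\Lambda_{k+1}$, and so $\Lambda_{k+1}^2-\Lambda_k^2\ge c$. Thus $\Lambda_k\ge c\sqrt k$, which is the entropy bound. The total variation bound follows from Pinsker's inequality. ∎

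Each sweep requires $m$ gamma variables and one Gaussian draw, which reduces to one linear system in $\mathbf Q(\mathbf t)$ [5]. An approximate sample therefore costs $\mathcal O(\log^2(m/\varepsilon))$ linear solves. The next result shows that some dependence on $m$ is unavoidable.

**Proposition 6.** For a complete model with $\mathbf X^{(0)}=\mathbf 0$ and all $k\ge1$,
$$
\mathrm{TV}(p_k,p)\ge1-e^{Ck}/m.
$$

**Proof.** The variables $a_i$ evolve independently. Each follows $a^{(k)}=(1+a^{(k-1)})\varrho_k$, where the $\varrho_k$ are independent copies of $b/\zeta$. Run a stationary copy $\bar a^{(k)}$ with the same $\varrho_k$. Then
$$
\bar a^{(k)}-a^{(k)}=\bar a^{(0)}\varrho_1\cdots\varrho_k\ge0.
$$
With probability at least $e^{-Ck}$, we have $\bar a^{(0)}\in[\frac12,1]$ and $\varrho_1,\dots,\varrho_k\in[\frac14,\frac12]$. On this event, both variables are at most one and differ by at least $4^{-k}/2$.

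The means of $\frac1m\sum_i\min\{a_i,1\}$ under $p_k$ and $p$ thus differ by at least $e^{-Ck}$. Under both laws, this statistic has variance at most $1/(4m)$. Chebyshev's inequality completes the proof. ∎

## VII. Future Work

Three questions are left open.

- Propositions 5 and 6 place the worst-case mixing time from the origin between $\log m$ and $\log^2m$. We have not determined its exact order.
- For Laplace experts, we do not know whether complete models are the slowest, and we do not claim that $8/9$ is sharp.
- Posterior sampling introduces offsets into the experts. A uniform gap then requires further assumptions, since two Student-t experts with distant centers already produce two well-separated modes. Non-integrable experts, with $\alpha\le\frac12$, are also outside our analysis.

## VIII. Conclusion

We determined the worst-case $L^2$ convergence rate of the two-block Gibbs sampler for products of Student-t experts, for every $\nu>0$. It equals the rate of a single expert, so neither overcompleteness nor ill-conditioning can reduce the spectral gap below that value. We also showed that a polylogarithmic number of sweeps suffices from the origin, with constants that depend only on $\nu$.

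## Appendix A: Construction of the Correction Term

Let $0<\theta<1$ and $\beta=\theta+\frac12$, so that $\alpha=\theta+\beta$. Put $\lambda=\kappa\theta/M(\theta)$, so that $e_1=\kappa\theta-\lambda b^\theta$, and let $\gamma=\lambda\theta/\Gamma(1-\theta)$. Define
$$
\rho(s)=\gamma(1+s)^{\beta-1}\int_s^\infty x^{-1-\theta}(1+x)^{-\beta}dx,\qquad \psi(b)=\int_0^\infty e^{-sb}\rho(s)\,ds.
$$
For $x\ge s$, we have $x^{-1-\theta}\le\big(\frac{1+s}s\big)^{1+\theta}(1+x)^{-1-\theta}$. Integrating this bound gives
$$
0\le\rho(s)\le\frac\gamma\alpha\,s^{-1-\theta}.
$$
Also $\rho(s)=\mathcal O(s^{-\theta})$ as $s\to0$. Thus $\rho$ is integrable and $\psi$ is bounded. Moreover,
$$
0\le-\psi'(b)\le\frac\gamma\alpha\,\Gamma(1-\theta)\,b^{\theta-1}=-\frac{e_1'(b)}\alpha. \tag{28}
$$

By definition, $((1+s)\rho)'=\beta\rho-\gamma s^{-1-\theta}$. We integrate by parts in $s$. The boundary terms vanish by the two bounds on $\rho$, so
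$$
\begin{aligned}
b\psi'-b\psi&=-\int_0^\infty(1+s)\rho(s)\,\partial_s(1-e^{-sb})\,ds\\
&=\int_0^\infty\big(\beta\rho(s)-\gamma s^{-1-\theta}\big)(1-e^{-sb})\,ds\\
&=\beta\psi(0)-\beta\psi(b)-\lambda b^\theta .
\end{aligned}
$$
Hence $b\psi'+(\beta-b)\psi=\beta\psi(0)-\lambda b^\theta$.

After multiplication by $b^{\beta-1}e^{-b}$, the left side becomes $(b^\beta e^{-b}\psi)'$, which integrates to zero. This determines the constant:
$$
\beta\psi(0)=\lambda\,\frac{M(2\theta)}{M(\theta)}=\theta(\kappa+1).
$$
Consequently,
$$
b\psi'+e_0\psi+\theta\psi=e_1+\theta.
$$
Taking means under $\mathrm{Gamma}(1/2)$ and using (9) gives $\mathbb E\psi=1$. The function $\chi=\psi-1$ is therefore admissible and satisfies (16). By (28), both $\chi$ and $e_1-\alpha\chi$ are nonincreasing.

## Appendix B: A Transport Inequality for the Latent Model

We prove (27) by retaining the Jacobian term in the transport argument, as in [16], [17]. Write $\mu=\mu_{k+1}$. All expectations below are under $\pi$.

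Let $\mathbf t\mapsto\mathbf t+\mathbf d(\mathbf t)$ be the increasing triangular (Knothe) map from $\pi$ to $\mu$. Since both densities are positive, $d_i$ is locally absolutely continuous in $t_i$. Almost everywhere, $\partial_id_i>-1$ and
$$
\pi(\mathbf t)=\mu(\mathbf t+\mathbf d)\prod_i(1+\partial_id_i);
$$
see [23]. It follows that
$$
H_{k+1}=\mathbb E\Big[\Phi(\mathbf t+\mathbf d)-\Phi(\mathbf t)-\sum_i\log(1+\partial_id_i)\Big].
$$
The convexity of $\log\det\mathbf Q$ gives
$$
\Phi(\mathbf t+\mathbf d)-\Phi(\mathbf t)\ge\sum_i\big(-\ell_id_i+u_i(e^{d_i}-1-d_i)\big).
$$

By (23), $d_i$ and $\ell_i$ belong to $L^2(\pi)$. Since $\partial_id_i$ is bounded below, integration by parts along lines shows that it is integrable, with $\mathbb E[\partial_id_i]=-\mathbb E[\ell_id_i]$. Using (22), we obtain
$$
H_{k+1}\ge\sum_i\mathbb E\big[N(\partial_id_i)+u_iN(d_i)\big]. \tag{29}
$$

By (15), $\nu/2\le\ell_i+u_i$. Another integration by parts gives
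$$
\frac\nu2\,\mathbb EN(d_i)\le\mathbb E[u_iN(d_i)]+\mathbb E\big|N'(d_i)\,\partial_id_i\big|.
$$
Let $\eta=\min\{\nu/8,1/2\}$. For $0\le s\le\frac12$, the convex conjugate of $N$ is $-s-\log(1-s)\le s^2$. Also $|N'|\le1$ and $(N')^2\le2N$. Young's inequality with $s=\eta|N'(d_i)|$ therefore gives
$$
\big|N'(d_i)\,\partial_id_i\big|\le\eta^{-1}N(\partial_id_i)+2\eta N(d_i).
$$
Since $2\eta\le\nu/4$, we conclude that
$$
\frac\nu4\,\mathbb EN(d_i)\le\eta^{-1}\,\mathbb E\big[N(\partial_id_i)+u_iN(d_i)\big].
$$
Summing over $i$ and applying (29) proves (27).
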